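\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{A first moment proof of the sharp mixing bound and cutoff in the Metropolis algorithm for the Erd\H{o}s-R\'enyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lazy Metropolis chain for the Erd\H{o}s-R\'enyi graph with $n$ potential edges and edge probability $p$ has cutoff at $\max\{p,1-p\}\,n\log n$ with window $n$. Diaconis and Ram obtained this by Fourier analysis, and Barta by coupling a two-dimensional projection. We give a short, self-contained proof whose upper bound needs only the expected number of coordinates that have not been resampled. Freezing one randomly placed coordinate of a product measure multiplies the measure by a sample mean, and so changes it by $O(n^{-1/2})$ in total variation. Adding up these changes gives the sharp bound from every starting state. The proof also covers edge probabilities that depend on $n$ in an arbitrary way.
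\end{abstract}

\section{Introduction}

Let $\pi$ be a positive probability distribution on the hypercube $\{0,1\}^n$, $n\ge2$. At each step, the \emph{lazy random walk Metropolis chain} $(X_t)$ for $\pi$ does nothing with probability $1/2$. Otherwise it proposes to flip a uniformly chosen coordinate of the current state $x$, and accepts the resulting state $y$ with probability $\min\{1,\pi(y)/\pi(x)\}$. Write $P$ for its transition matrix and $[n]:=\{1,\dots,n\}$.

The total variation distance between two distributions, and the distance of the chain from equilibrium, are
\[
\|\mu-\nu\|:=\max_B\,\bigl(\mu(B)-\nu(B)\bigr)=\frac12\sum_y|\mu(y)-\nu(y)|,
\qquad
d(t):=\max_x\|P^t(x,\cdot)-\pi\|.
\]
Non-integer times are rounded down. A sequence of such chains has \emph{cutoff at $t_n$ with window $w_n$} if $w_n=o(t_n)$ and
\[
\lim_{\alpha\to\infty}\liminf_{n\to\infty}d(t_n-\alpha w_n)=1,
\qquad
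\lim_{\alpha\to\infty}\limsup_{n\to\infty}d(t_n+\alpha w_n)=0.
\]
Since $d$ is non-increasing, these limits put the mixing time $\min\{t:d(t)\le\varepsilon\}$ within $O(w_n)$ of $t_n$ for each $\varepsilon\in(0,1)$. They therefore also hold with the window centered at the mixing time, which is the convention of \cite{Barta,LPW}.

\section{The Erd\H{o}s-R\'enyi random graph model}

Let $S(x):=\sum_i x_i$. For $\theta\in(0,1]$ we consider
\begin{equation}\label{model}
\pi(x)=\theta^{S(x)}(1+\theta)^{-n}.
\end{equation}
Under $\pi$ the coordinates are independent Bernoulli variables with mean $p:=\theta/(1+\theta)$. When they are indexed by the pairs of vertices of a graph, $\pi$ is the Erd\H{o}s-R\'enyi law. In one step of the chain, a given $1$ turns into a $0$ with probability $1/(2n)$, and a given $0$ turns into a $1$ with probability $\theta/(2n)$.

Cutoff for $\theta=1$ is classical \cite{Aldous,DGM}, and a coupling proof appears in \cite[Theorem 18.3]{LPW}. For general $\theta$, Diaconis and Hanlon \cite{DH} diagonalized the chain $S(X_t)$, and Diaconis and Ram \cite[Theorem 5.4]{DR} proved cutoff by Fourier analysis. They treat the non-lazy chain. The lazy formulation below is that of Barta \cite{Barta}, whose upper bound combines a burn-in period, a two-dimensional projection, a coupling and a hitting time estimate for supermartingales.

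The closest earlier work is by Salez \cite[Lemmas 10 and 11]{Salez}. In the spirit of an $L^2$ argument of Miller and Peres \cite{MP}, he estimates the effect of overwriting a product measure on a negatively dependent random set. His lemmas apply to the present chain. This route and the spectral one are the shortest earlier proofs that we know. One can also pass through continuous time, where the chain is a product chain \cite[Chapter 20]{LPW}. In continuous time, a recent general theorem of Pedrotti and Salez \cite{PS} bounds the width of the window, though it does not give its location.

We prove the following theorem without using any of these results.

\begin{theorem}[Diaconis and Ram; Barta]\label{main}
Fix $\theta\in(0,1]$. Then cutoff for the lazy Metropolis chain with target \eqref{model} occurs at $\frac{1}{1+\theta}\,n\log n$, with window $n$.
\end{theorem}

\begin{corollary}\label{cor}
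For the Erd\H{o}s-R\'enyi law with $n$ potential edges and fixed edge probability $p\in(0,1)$, cutoff for the lazy Metropolis chain occurs at $\max\{p,1-p\}\,n\log n$, with window $n$.
\end{corollary}

\begin{proof}[Proof of the Corollary]
Passing to the complementary graph turns the chain for $p$ into the chain for $1-p$, so we may take $p\le1/2$. Now apply the Theorem with $\theta=p/(1-p)$, for which $1/(1+\theta)=1-p$.
\end{proof}

Our contribution is the proof of the upper bound in Section \ref{sec:upper}. It rests on the variance of a sample mean and the triangle inequality. The lower bound in Section \ref{sec:lower} is the usual Chebyshev argument, included in full to make the proof complete. Section \ref{sec:vary} reads off the result for varying $\theta$ from the same inequalities.

\section{Lower bound}\label{sec:lower}

Both bounds use the description of the chain as a lazy Gibbs sampler, which is also found in \cite[Sections 3 and 6]{Barta}. Put
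\[
\gamma:=1-\frac{1+\theta}{2n}.
\]
At each step, independently of the past, select at most one coordinate, each $i\in[n]$ being selected with probability $1-\gamma\le1/n$. \emph{Refresh} the selected coordinate, that is, replace it by an independent Bernoulli$(p)$ variable. This procedure has transition matrix $P$, because $(1-\gamma)(1-p)=1/(2n)$ and $(1-\gamma)p=\theta/(2n)$.

Fix the starting state $x$. For $A\subseteq[n]$, let $\pi_A$ be the law under which the coordinates in $A$ are \emph{frozen} at their values in $x$, while the others are independent Bernoulli$(p)$. Let $U_t$ be the set of coordinates not selected in the first $t$ steps. The selections are independent of the Bernoulli variables, so
\begin{equation}\label{mixture}
\text{given $U_t$, the state $X_t$ has law $\pi_{U_t}$.}
\end{equation}
The law of $U_t$ is invariant under permutations of $[n]$, and for $i\ne j$,
\begin{equation}\label{coupon}
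\PP(i\in U_t)=\gamma^t,
\qquad
\PP(i,j\in U_t)=(2\gamma-1)^t\le\gamma^{2t}.
\end{equation}
Finally, $\log\gamma=-\frac{1+\theta}{2n}+O(n^{-2})$. Hence, uniformly in $\theta\in(0,1]$,
\begin{equation}\label{asymp}
\gamma^t=(1+o(1))\,e^{-(1+\theta)t/(2n)}
\qquad\text{for } t=O(n\log n).
\end{equation}

We distinguish $X_t$ from $\pi$ by counting ones, as in \cite[Proposition 7.13]{LPW} and \cite[Section 3]{Barta}. The covariance computation is the one used in \cite[Lemma 11]{Salez}.

\begin{prop}\label{lower}
For all $n\ge2$, $\theta\in(0,1]$ and integers $t\ge0$,
\[
d(t)\ge1-\frac{8}{n\gamma^t}-\frac{16\,\theta}{n\gamma^{2t}}.
\]
\end{prop}

\begin{proof}
Start from $x=(1,\dots,1)$. Given $U_t$, the coordinates of $X_t$ are independent, with means $p+(1-p)\ind\{i\in U_t\}$. By \eqref{coupon},
\[
\E S(X_t)=np+D,\qquad\text{where } D:=n(1-p)\gamma^t=\frac{n\gamma^t}{1+\theta},
\]
and two distinct coordinates $i,j$ of $X_t$ have covariance
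\[
(1-p)^2\Cov\bigl(\ind\{i\in U_t\},\ind\{j\in U_t\}\bigr)\le0.
\]
The variance of a $\{0,1\}$-valued variable is at most its mean, so $\Var S(X_t)\le np+D$. Under $\pi$, the function $S$ has mean $np$ and variance at most $np$. With $B:=\{y:S(y)\ge np+D/2\}$, Chebyshev's inequality gives
\begin{align*}
d(t)\ge P^t(x,B)-\pi(B)
&\ge1-\frac{4(np+D)}{D^2}-\frac{4np}{D^2}\\
&=1-(1+\theta)\Bigl(\frac{4}{n\gamma^t}+\frac{8\theta}{n\gamma^{2t}}\Bigr).
\end{align*}
The claim follows since $1+\theta\le2$.
\end{proof}

For fixed $\theta$ and $t=\frac{1}{1+\theta}n\log n-\alpha n$, we have $\sqrt n\,\gamma^t\to e^{\alpha(1+\theta)/2}$ by \eqref{asymp}. Thus
\[
\liminf_{n\to\infty}d(t)\ge1-16\,\theta e^{-\alpha(1+\theta)},
\]
and letting $\alpha\to\infty$ gives the first half of Theorem \ref{main}.

\section{Upper bound}\label{sec:upper}

By \eqref{mixture}, $P^t(x,\cdot)$ is the mixture $\E\,\pi_{U_t}$. We compare such a mixture with $\pi$ by freezing coordinates one at a time, in random order.

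\begin{prop}\label{freeze}
Let $x\in\{0,1\}^n$ be arbitrary, and let $U$ be a random subset of $[n]$ whose law is invariant under permutations. Then
\[
\|\E\,\pi_U-\pi\|\le\frac{\E|U|}{\sqrt{n\theta}}.
\]
\end{prop}

\begin{proof}
Fix $A\subsetneq[n]$ and let $m:=n-|A|$. For $i\notin A$, the density of $\pi_{A\cup\{i\}}$ with respect to $\pi_A$ is
\[
W_i(y):=\frac{\ind\{y_i=x_i\}}{\pi\{z:z_i=x_i\}}.
\]
Under $\pi_A$, these $m$ variables are independent with mean $1$. The variance of $W_i$ is $(1-p)/p=1/\theta$ if $x_i=1$, and $p/(1-p)=\theta\le1/\theta$ if $x_i=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{step}
\Bigl\|\frac1m\sum_{i\notin A}\pi_{A\cup\{i\}}-\pi_A\Bigr\|
=\frac12\,\E_{\pi_A}\Bigl|\frac1m\sum_{i\notin A}W_i-1\Bigr|
\le\frac{1}{2\sqrt{m\theta}}
\le\frac{\sqrt m-\sqrt{m-1}}{\sqrt\theta}.
\end{equation}

Let $\nu_r$ be the average of $\pi_A$ over all sets $A$ of size $r$, so that $\nu_0=\pi$. A uniform set of size $r$, enlarged by a uniform element of its complement, is a uniform set of size $r+1$. Averaging \eqref{step} over $A$ therefore gives
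\[
\|\nu_{r+1}-\nu_r\|\le\frac{\sqrt{n-r}-\sqrt{n-r-1}}{\sqrt\theta}
\qquad(0\le r<n).
\]
These bounds telescope to
\[
\|\nu_r-\pi\|\le\frac{\sqrt n-\sqrt{n-r}}{\sqrt\theta}\le\frac{r}{\sqrt{n\theta}}
\qquad(0\le r\le n).
\]
Given its size, $U$ is uniform. Hence $\E\,\pi_U=\E\,\nu_{|U|}$, and averaging the last bound over $r=|U|$ proves the claim.
\end{proof}

Apply the Proposition to $U_t$, which has expected size $n\gamma^t$ whatever the starting state. For all $n\ge2$, $\theta\in(0,1]$ and integers $t\ge0$, we obtain
\begin{equation}\label{upper}
d(t)\le\sqrt{n/\theta}\;\gamma^t.
\end{equation}
For fixed $\theta$ and $t=\frac{1}{1+\theta}n\log n+\alpha n$, \eqref{asymp} now yields
\[
\limsup_{n\to\infty}d(t)\le\theta^{-1/2}e^{-\alpha(1+\theta)/2}.
\]
The right side tends to $0$ as $\alpha\to\infty$, and Theorem \ref{main} is proved. \qed

\begin{remark}[Comparison with the $L^2$ proofs]
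The spectral method and the method of \cite{MP,Salez} both go through the estimate
\[
\sum_y\frac{P^t(x,y)^2}{\pi(y)}\le\Bigl(1+\frac{\gamma^{2t}}{\theta}\Bigr)^{n},
\]
which they obtain from an expansion over all subsets of $[n]$. The first method needs the full spectral decomposition of the chain. The second needs two independent copies of $U_t$, an exponential moment of the size of their intersection, and negative dependence of every order. This estimate also implies \eqref{upper}, and it controls a stronger distance than total variation.

The proof above dispenses with all these ingredients. It uses nothing about $U_t$ except its symmetry and its expected size, and these two facts are too weak to give $L^2$ mixing. For example, let $\theta=1$, and let $U$ be $[n]$ with probability $1/n$ and empty otherwise. Proposition \ref{freeze} bounds the total variation distance by $n^{-1/2}$, while the squared $L^2$ distance is $(2^n-1)/n^2$.
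\end{remark}

\begin{remark}[Origin of the ideas]
Behind \eqref{step} is the known fact that planting one observation at a random position in an independent sample gives a likelihood ratio that is a sample mean. Versions of it underlie the convex split lemma \cite{ADJ} and privacy amplification by shuffling \cite{BBGN}. Changing one coordinate at a time is the standard hybrid argument. A bound of the form ``expected discrepancy divided by $\sqrt n$'' also appears in the coupling proofs \cite{Barta,LPW}, where it comes from a hitting time estimate. We have not seen Proposition \ref{freeze} used to prove cutoff.
\end{remark}

\section{Edge probabilities varying with $n$}\label{sec:vary}

Proposition \ref{lower} and \eqref{upper} hold for every pair $(n,\theta)$. They therefore also give the more general theorem of \cite[Section 7]{Barta}, which is attributed there to \cite{DR}.

\begin{theorem}[Diaconis and Ram; Barta]\label{varying}
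Let $(\theta_n)$ be any sequence in $(0,1]$. Then cutoff for the lazy Metropolis chain with target \eqref{model}, $\theta=\theta_n$, occurs with window $n$ at
\[
t_n:=\frac{2n}{1+\theta_n}\log M_n,
\qquad\text{where } M_n:=\min\bigl\{n,\sqrt{n/\theta_n}\bigr\}.
\]
\end{theorem}

\begin{corollary}
For the Erd\H{o}s-R\'enyi law with edge probabilities $p_n\in(0,1)$, put $\rho_n:=\max\{p_n,1-p_n\}$. Cutoff for the lazy Metropolis chain occurs with window $n$ at
\[
2\rho_n\,n\log\min\Bigl\{n,\sqrt{n\rho_n/(1-\rho_n)}\Bigr\}.
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{varying} and the Corollary]
Since $\pi_\emptyset=\pi$, \eqref{mixture} gives the union bound $d(t)\le\PP(U_t\ne\emptyset)\le n\gamma^t$. Together with \eqref{upper} and Proposition \ref{lower}, this shows that
\[
1-\frac{8}{M_n\gamma^t}-\frac{16}{(M_n\gamma^t)^2}\;\le\;d(t)\;\le\;M_n\gamma^t.
\]
As $\sqrt n\le M_n\le n$, we have $\frac12n\log n\le t_n\le2n\log n$. Thus $n=o(t_n)$, and \eqref{asymp} applies at $t=t_n\pm\alpha n$. It gives $M_n\gamma^t=(1+o(1))\,e^{\mp\alpha(1+\theta_n)/2}$. For $\alpha>0$ we conclude that
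\begin{align*}
\liminf_{n\to\infty}d(t_n-\alpha n)&\ge1-8e^{-\alpha/2}-16e^{-\alpha},\\
\limsup_{n\to\infty}d(t_n+\alpha n)&\le e^{-\alpha/2}.
\end{align*}
Letting $\alpha\to\infty$ proves the Theorem. The Corollary follows in the same way as Corollary \ref{cor}, with $\theta_n=(1-\rho_n)/\rho_n$.
\end{proof}

\end{document}
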